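# Multi-Robot Assistance with Few Operators: Conditions for Near-Optimality of the Whittle Index Policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the allocation of $M$ human operators to $K$ semi-autonomous robots, each of which works through a list of tasks and may get stuck in a fault. Dahiya, Akbarzadeh, Mahajan and Smith gave per-task conditions that make this problem an indexable restless bandit, and found in simulation that the Whittle index policy is close to optimal. We prove that the same conditions imply a performance guarantee. For every $K$, $M$ and discount factor, the optimality gap is at most a sum of single-robot terms that contain no waiting time. If the robots have uniformly bounded parameters and need help with probability bounded away from zero, the relative gap is $O(\sqrt{M/K})$ uniformly in the discount factor. The policy is then asymptotically optimal even with a single operator, and we show that indexability alone does not ensure this.

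We also let robots of finitely many types arrive in an arbitrary sequence, with at most $m$ arrivals and $m$ operators per step. Under a strict undiscounted version of the conditions, and with indices computed at a discount factor close to one, the expected cost at every time $t$ is within $O(m+\log t)$ of that of any policy. This holds for a general class of restless arms, on which the logarithm is necessary.

## I. Introduction

Remote supervision is useful because a few people can look after many robots. A rule for allocating operators must therefore work well when operators are scarce and most of the cost comes from robots waiting for help.

Dahiya et al. [1] model this problem as a restless multi-armed bandit. They derive conditions for indexability that can be checked task by task, and they propose the Whittle index policy. Their evidence for its quality is numerical. With up to four robots its cost is within a factor $1.13$ of the optimum, and it deteriorates as the number of robots per operator grows. The optimum of a larger fleet cannot be computed in practice, so the experiments leave open whether this deterioration continues.

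In this paper we show that, under the conditions of [1], the relative loss vanishes as the number of robots per operator tends to infinity. We analyze the index policy without modifying it. Our contributions are as follows.

1) Under the conditions of [1], we bound the optimality gap for every fleet size, number of operators and discount factor (Theorem 1). For the transitions and costs used in [1], the loss per robot is at most four times its largest cost rate multiplied by its longest expected mission time with a dedicated operator. For fleets with uniformly bounded parameters whose robots may need help, asymptotic optimality as $K/M\to\infty$ follows (Corollary 1).

2) For finitely many robot types satisfying a strict undiscounted version of the conditions, we allow arbitrary bounded sequences of arrivals and staffing levels. With indices computed at a discount factor near one, the policy is within an additive $O(\log t)$ of optimal at every time $t$ (Theorem 2).

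3) We show that the first bound is tight in order, and that the second is tight for the general class of arms it covers. We also give indexable robots, violating the conditions of [1], on which the policy loses an arbitrarily large factor as $K\to\infty$.

### A. Background and Related Work

The index policy is due to Whittle [2]. Its classical asymptotic theory lets $M$ grow in proportion to $K$ and assumes that a fluid limit has a global attractor [3], [4]. Indexable instances on which it performs arbitrarily badly are given in [5]. Guarantees at a fixed system size are known for special classes, such as dual-speed bandits [6] and, for a modified index under average reward, monotone bandits [7]. Related assistance models are studied in [8], [9]. We know of no earlier guarantee for the index policy in the model of [1].

The results closest to Theorem 1 concern arms that are frozen when not served. They include bounds for Gittins-type rules on parallel machines [10], [11] and a 2-approximation for preemptive stochastic scheduling [12]. Robots differ from such arms because they move without service, and because a chance to prevent a fault can be missed. Our potential function is a version of Whittle's integral formula [13], written with random prices in the spirit of Weber [14]. Brown and Smith [15] use that formula as a bound for bandit superprocesses. We adapt it to simultaneous activations and passive motion. Our monotonicity hypothesis is related to the positivity of marginal work in [16].

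The results closest to Theorem 2 are additive steady-state bounds for index rules in multi-server queues with Poisson or renewal arrivals and frozen jobs [17]–[19]. From them we take the idea of writing cost as an integral of high-priority workloads. For restless users of a wireless channel, stability and fluid optimality of index rules are proved in [20]. Theorem 2 allows restless arms and needs no probabilistic model of the arrivals.

### B. Organization

Sections II and III describe the model and the policy. Section IV treats a fixed fleet and Section V a changing one. Section VI gives the examples, and Section VII concludes. The two theorems are proved in the Appendix.

## II. Multi-Robot Assistance Problem

We use the model of [1]. The robot superscript $k$ is omitted when only one robot is involved.

### A. Model of the robots

A robot has $N$ tasks. During task $n$ it is in the *normal* state $(n,0)$ or the *fault* state $(n,1)$. It starts in $x_0=(1,0)$, and the state $(N+1,0)$ is an absorbing *goal*.

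At each step the robot is autonomous ($a=0$) or assisted ($a=1$). From $(n,s)$ it moves to $(n+1,0)$ with probability $p^a_{ns}$, moves to $(n,1-s)$ with probability $q^a_{ns}$, and stays with probability $r^a_{ns}=1-p^a_{ns}-q^a_{ns}$. A fault persists without help, so $r^0_{n1}=1$, and help can end it, so $r^1_{n1}<1$. Given the actions, the robots move independently.

Two kinds of task are singled out in [1]:

- *Type-1:* $p^1_{n0}=p^1_{n1}$ and $q^1_{n0}=q^1_{n1}=0$.
- *Type-2:* $q^1_{n0}=p^1_{n1}=0$.

We call a task *safe* if $q^1_{n0}=0$, or if assistance does not change the transition probabilities in $(n,0)$. Both types are safe.

The per-step cost $C(x,a)$ lies in $[0,c]$ and is zero at the goal. We call the costs *standard* if, for all tasks $n$,
$$C((n,0),a)=\rho+a\rho_T,\qquad C((n,1),a)=\phi+a\rho_T,$$
with $0\le\rho\le\phi$ and $\rho_T\ge0$. In that case we take $c=\phi+\rho_T$. All parameters may differ between robots.

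### B. Problem objective

A policy observes the history and assists at most $M\le K$ robots in each step. We may assume that it never assists a robot at its goal. Fix $\gamma\in(0,1)$ and put $\delta=1-\gamma$.

**Problem 1.** Minimize
$$J(\pi)=\mathbb E^\pi\Big[\sum_{t\ge0}\gamma^t\sum_{k=1}^K C^k(X^k_t,A^k_t)\Big].$$
The minimum is denoted by $J^*$.

## III. Restless Bandits and the Index Policy

An *arm* is a finite Markov decision process with a passive action $0$, an active action $1$, transition matrices $P_0,P_1$, costs in $[0,c]$, and an absorbing goal of cost zero. Every robot is an arm. Charge $\lambda\ge0$ for each activation, and let
$$Q_\lambda(x,a)=C(x,a)+\lambda a+\gamma P_aV_\lambda(x),\qquad V_\lambda(x)=\min_aQ_\lambda(x,a).$$
The *benefit function* and the *Whittle index* are
$$B_\lambda(x)=Q_\lambda(x,1)-Q_\lambda(x,0),\qquad w(x)=\inf\{\lambda\ge0:B_\lambda(x)\ge0\}.$$

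The arm is *indexable* if $B_\lambda(x)\ge0$ whenever $\lambda\ge w(x)$. The *Whittle index policy* $\pi^W$ activates the $M$ arms with the largest positive indices, or all arms with positive index if there are fewer. Ties are broken arbitrarily. Negative charges play no role in this policy, so we ignore them.

**Definition 1.** An arm has *monotone benefit* if $B_\lambda(x)$ is non-decreasing in $\lambda\ge0$ for every $x$.

This property implies indexability, and it is what the proof of indexability in [1] establishes.

**Lemma 1** ([1, Theorem 1 and its proof]). A robot has monotone benefit if every task satisfies $\alpha_1(n)\ge0$ and $\beta_0(n)\ge-\delta$, where
$$\alpha_1(n)=1+\gamma\,\frac{q^1_{n0}(1-\gamma r^0_{n0})-q^0_{n0}(1-\gamma r^1_{n0})}{(1-\gamma r^0_{n0})(1-\gamma r^1_{n1})-\gamma^2q^0_{n0}q^1_{n1}},\qquad \beta_0(n)=\gamma p^1_{n0}-\gamma p^0_{n0}\frac{1-\gamma r^1_{n0}}{1-\gamma r^0_{n0}}.$$
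These inequalities hold for every Type-1 task.

## IV. Performance of the Index Policy

For each arm, designate a set of *resting* states. It must contain the goal, and every resting state must satisfy $P_0(x,x)=1$. For a robot, the resting states are the faults and the goal.

A single-arm policy is *prompt* if it is active in every resting state other than the goal. Define
$$\tau_\gamma(x)=\sup_{\text{prompt }\pi}\mathbb E^\pi_x\Big[\sum_{t\ge0}\gamma^t\mathbf 1\{X_t\ne\text{goal}\}\Big],\qquad \tau^k_\gamma=\tau^k_\gamma(x^k_0),\qquad \bar\tau_\gamma=\max_{k,x}\tau^k_\gamma(x).$$
We also use these definitions with $\gamma=1$, and $\tau_\gamma\le\tau_1$. For a robot, $\tau_1=\sum_nt_n$, where $t_n$ is the longest expected duration of task $n$ when faults are attended to at once. No time spent waiting for an operator is counted.

**Theorem 1.** Suppose that every robot has monotone benefit. Then the following hold for all $K$, $M$ and $\gamma$.

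(a) For arbitrary transitions and costs,
$$J(\pi^W)-J^*\le(4+\bar\tau_\gamma)\sum_{k}c^k\tau^k_\gamma .$$
This bound holds for all arms with monotone benefit, whether or not they are robots.

(b) If all tasks are safe and the costs are standard, then
$$J(\pi^W)-J^*\le4\sum_kc^k\tau^k_1 .$$

(c) If, in addition to the assumptions of (b), $\rho^k=\phi^k>0$ and $\rho^k_T=0$ for all $k$, then
$$J(\pi^W)\le3\kappa J^*,\qquad\text{where }\ \kappa=\max_k\frac{c^k\tau^k_\gamma}{V^k_0(x^k_0)} .$$

*Proof.* See Appendix B. ∎

Part (b) covers the transition types and costs in the experiments of [1]. In part (c) the objective is weighted, discounted mission time, and $\kappa$ compares a robot's slowest and fastest missions with a dedicated operator. If operators make a difference only in fault states, then $\kappa=1$ and the index policy is a 3-approximation.

**Corollary 1.** Fix positive constants $c_{\min},c,\tau,q$. Suppose that every robot has monotone benefit, has costs in $[c_{\min},c]$ outside the goal, and fails to finish with probability at least $q$ if never assisted. Suppose also that $\bar\tau_1\le\tau$. Then
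$$\frac{J(\pi^W)}{J^*}\le1+L\min\Big\{\frac MK+\delta,\ \sqrt{\frac MK}\Big\},$$
where $L$ depends only on the four constants.

*Proof.* Couple each robot with an unassisted copy until it is first assisted. At most $Mt$ robots are assisted before step $t$, so in expectation at least $qK-Mt$ are unfinished at step $t$. Sum over $t\le qK/(2M)$ and use $\sum_{t<n}\gamma^t\ge\frac12\min\{n,1/\delta\}$. This gives
$$J^*\ge\frac{c_{\min}qK}{4}\min\Big\{\frac{qK}{2M},\frac1\delta\Big\}.\tag{1}$$
By Theorem 1(a), the gap is at most $(4+\tau)\tau cK$. The relative gap is therefore $O(M/K+\delta)$, which is $O(\sqrt{M/K})$ when $\delta\le\sqrt{M/K}$.

By (4) in the Appendix, any two policies differ in cost by at most $2Mc/\delta^2$. If $\delta>\sqrt{M/K}$, then (1) gives $J^*=\Omega(K/\delta)$, and the relative gap is $O(M/(\delta K))=O(\sqrt{M/K})$. ∎

## V. Fleets That Change over Time

An advantage of the index policy noted in [1] is that robots and operators can be added without recomputing the existing indices. We now give a guarantee for this use of the policy.

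### A. Arbitrary arrivals and staffing

Fix a finite catalog of arm types, and regard their state spaces as one finite set with a common goal. The system starts empty. Arm $k$ arrives at step $u_k\ge0$ in a given state, and $M_u$ operators are available at step $u$. These sequences are deterministic and arbitrary, except that each step has at most $m$ arrivals and $M_u\le m$, where $m\ge1$.

Let $J_t(\pi)$ be the expected cost incurred at step $t$. We impose three assumptions on the catalog.

**(H1)** The closed communicating classes of $P_0$ are aperiodic. There is a set $\mathcal F$, consisting of exactly one state from each closed class other than the goal, such that the policy active exactly on $\mathcal F$ reaches the goal almost surely from every state.

For $\mathcal S\subseteq\mathcal F$, let $W_{\mathcal S}(x)$ be the total number of activations made from $x$ by the policy active exactly on $\mathcal S$. Put $n_{\mathcal S}(x)=\mathbb EW_{\mathcal S}(x)$.

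**(H2)** For all $\mathcal S\subseteq\mathcal F$ and $x\notin\mathcal F$, we have $1+P_1n_{\mathcal S}(x)>n_{\mathcal S}(x)$.

**(H3)** The arms are indexable for all $\gamma$ sufficiently close to $1$.

Assumption (H2) says that an extra activation outside $\mathcal F$ strictly increases the expected total operator time.

**Theorem 2.** Under (H1)–(H3), there are $\gamma_0<1$ and $L<\infty$, depending only on the catalog, with the following property. Let $\pi^W$ use the indices for any $\gamma\in(\gamma_0,1)$. Then, for all sequences as above, all policies $\pi$ and all $t\ge0$,
$$J_t(\pi^W)\le J_t(\pi)+L\big(m+\log(t+1)\big).$$

*Proof.* See Appendix C. ∎

The policy $\pi$ may know both sequences in advance and may be designed for the single time $t$. Random sequences that are independent of the arms' transitions are covered by conditioning on them.

### B. Arms that satisfy the assumptions

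Let $o^a_n$ be the expected operator time spent on task $n$ by a prompt policy that uses action $a$ in $(n,0)$.

**Lemma 2.** A finite catalog of robots satisfies (H1)–(H3) if every task has
$$p^0_{n0}+q^0_{n0}>0,\qquad o^0_n<o^1_n<\infty,\qquad p^1_{n0}q^0_{n0}\ge p^0_{n0}q^1_{n0}.\tag{2}$$

*Proof.* The closed passive classes are the single fault states and the goal. Since $o^0_n<\infty$, (H1) holds with $\mathcal F$ the set of faults.

Take any deterministic stationary policy that is passive at the goal, and let $\nu(x)<\infty$ be its expected number of activations from $x$. Fix $z=(n,0)$ and $y=(n+1,0)$. Let $\nu^a$ be the value of $\nu(z)$ when the action at $z$ is set to $a$.

If the policy is active at $(n,1)$, then $\nu^a=o^a_n+\nu(y)$. Otherwise $\nu^a=(a+p^a_{n0}\nu(y))/(p^a_{n0}+q^a_{n0})$. In both cases (2) gives $\nu^1>\nu^0$.

The difference $\nu^1-\nu^0$ equals $1+(P_1-P_0)\nu(z)$ multiplied by the expected number of visits to $z$ after the action at $z$ is switched. Hence $1+(P_1-P_0)\nu(z)>0$, which gives (H2).

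There are finitely many such policies, so the discounted version of this inequality holds for $\gamma$ near $1$. It says that every slope of $B_\lambda(z)$ is positive. At a resting state $x$, we have $V_\lambda(x)=\min\{Q_\lambda(x,1),C(x,0)/\delta\}$. Thus $B_\lambda(x)$ is a non-decreasing function of $Q_\lambda(x,1)$, and hence of $\lambda$. This proves (H3). ∎

A Type-1 task satisfies (2) whenever $p^0_{n0},p^1_{n0}>0$. A Type-2 task satisfies it whenever $p^1_{n0}>0$ and $q^0_{n0}p^1_{n0}<p^0_{n0}q^1_{n1}$. The last inequality is $\alpha_1(n)>0$ evaluated at $\gamma=1$.

The theorem also applies to indexable wireless users as in [20]. Let the channel be an irreducible aperiodic chain, and let service in channel state $i$ complete the job with probability $\mu_i$, with a unique positive maximum $\mu_*$. Take $\mathcal F$ to contain the best channel state of each type. The margin in (H2) is then $1$ or $1-\mu_i/\mu_*$.

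## VI. Special Cases: Limits of the Guarantees

The first two examples have one operator, cost $1$ outside the goal, and two kinds of task:

- A *free* task has $p^0_{n0}=p^1_{n0}=p^1_{n1}=1$.
- An *$R$-critical* task, with $R\ge1$, has $q^0_{n0}=p^1_{n0}=1$, $p^1_{n1}=1/R$ and $q^1_{n1}=0$.

Free tasks and 1-critical tasks are of Type-1.

**Lemma 3.** Such a robot is indexable. The normal state of a free task has index $0$. For a state $x$ of a critical task, $\delta w(x)$ tends, as $\gamma\to1$, to the reciprocal of the least expected operator time needed to finish from $x$.

*Proof.* In the normal state of a free task, $B_\lambda=\lambda$. We claim that in every other non-goal state the passive action is optimal exactly when $V_\lambda=1/\delta$. Since $V_\lambda$ is non-decreasing and at most $1/\delta$, this proves indexability.

The "if" direction holds because $Q_\lambda(x,0)\le1/\delta$. The converse is immediate at faults.

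Now let $z$ and $e$ be the normal and fault states of a critical task, and let $y$ be the next normal state. If the active action is optimal at $e$, then
$$V_\lambda(e)=\frac{1+\lambda+\gamma V_\lambda(y)/R}{\delta+\gamma/R}\ge V_\lambda(y),$$
and consequently $V_\lambda(e)\ge1+\lambda+\gamma V_\lambda(y)\ge V_\lambda(z)$. Otherwise $V_\lambda(e)=1/\delta\ge V_\lambda(z)$. So if the passive action is optimal at $z$, then $V_\lambda(z)\ge1+\gamma V_\lambda(z)$, which proves the claim.

It follows that $\delta w(x)$ is the maximum, over deterministic stationary policies that finish, of $\mathbb E\gamma^T$ divided by the expected discounted number of activations. Here $T$ is the finishing time. Each deterministic stationary policy finishes with probability $0$ or $1$, so the stated limit follows. ∎

### A. The order of the gap in Theorem 1

**Proposition 1.** For each integer $h\ge3$ there is a Type-1 robot with $c=1$ and $\tau_1=h^2+2h+2$ such that, for $K$ copies with $K$ a multiple of $h^2+1$,
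$$\liminf_{\gamma\to1}\big(J(\pi^W)-J^*\big)\ge K(h^2/2-h)-(h^2+1)^2 .$$

*Proof.* The robot has one 1-critical task, then $h^2$ free tasks, then $h$ further 1-critical tasks. Serving its first task *starts* the robot. Put $n=h^2+1$.

By Lemma 3, for $\gamma$ near $1$ the index policy works in cycles. It starts $n$ robots and then finishes them one at a time. The $i$th robot of a cycle finishes $n+ih=i(h+1)+n-i$ steps into that cycle. The undiscounted total cost is $(h+1)K(K+1)/2+Kh^2/2$.

Another policy first starts robots $1,\dots,n$. Then, for $i=1,\dots,K$, it starts robot $i+h$ if $n<i+h\le K$, and spends $h$ steps finishing robot $i$. At least $h^2$ steps separate each start from the corresponding finishing block, so this schedule is feasible. Robot $i$ finishes by time
$$ih+\max\{n,i+h\}\le i(h+1)+h+(n-i)^+.$$
The total cost is at most $(h+1)K(K+1)/2+Kh+n^2$. ∎

Thus the constant $4$ in Theorem 1(b) cannot be lowered below $1/2$. For $M=1$, the term $M/K$ in Corollary 1 also has the correct order.

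### B. Indexability is not sufficient

**Proposition 2.** For each $R\ge4$ there is an indexable robot with $\bar\tau_1\le2R+5$ such that, for $K$ copies,
$$\liminf_{K\to\infty}\ \liminf_{\gamma\to1}\frac{J(\pi^W)}{J^*}\ge\frac R{256}.$$

*Proof.* The four tasks are 1-critical, free, $R$-critical and $R$-critical. By Lemma 3, the limiting scaled indices are $1/3$ at the first task, $1/2$ at $(3,0)$, $1$ at $(4,0)$, and at most $1/4$ at $(3,1)$ and $(4,1)$. So, for $\gamma$ near $1$ and while an unstarted robot remains, every step either starts a robot or serves $(3,0)$ or $(4,0)$.

Call it a *miss* when a robot in $(3,0)$ or $(4,0)$ is not served. Suppose that a robot other than the last is started at step $s$. To avoid a miss, it needs steps $s+2$ and $s+3$. Consider step $s+1$.

- It cannot serve $(4,0)$, because that robot would have needed the operator at step $s$.
- If it serves $(3,0)$, that robot also needs step $s+2$.
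- If it starts a robot, that robot also needs step $s+3$.

Hence a miss occurs in steps $s,\dots,s+3$. There are at least $(K-1)/4$ misses. Each robot has at most two, so at least $(K-1)/8$ robots have one.

Each of these robots needs a repair that succeeds with probability $1/R$ per operator step. The expected number of robots unfinished at step $t$ is therefore at least $(K-1)/8-t/R$. Summing over $t$, the limiting cost is at least $R(K-1)^2/128$. Running the robots one after another costs $2K(K+1)$. ∎

These robots satisfy every assumption of Corollary 1 except monotone benefit. Their $R$-critical tasks have $\alpha_1=1-R$ at $\gamma=1$.

### C. The logarithm in Theorem 2

**Proposition 3.** There are a catalog of two arms satisfying (H1)–(H3), sequences with $m=1$, and a policy $\pi$, such that $J_t(\pi^W)=\Omega(\log t)$ and $J_t(\pi)=o(\log t)$.

*Proof.* Type A has one non-goal state, of cost $2$. It stays there until one activation finishes it. Type B has cost $1$ and two non-goal states, *good* and *bad*. Activation in the good state finishes it. In all other cases its next state is good or bad with equal probability.

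Both arms are indexable. The indices are $2\gamma/\delta$ for A, $\gamma/\delta$ for good and $0$ for bad. Assumptions (H1) and (H2) hold with $\mathcal F=\{\text{A},\text{good}\}$.

There is one operator. A bad B arrives at each even step and an A at each odd step. The number $Y_u$ of unfinished arms never decreases, and it increases exactly when no arm finishes.

Under $\pi^W$, each A is served on arrival, and at an even step no arm finishes with probability $2^{1-Y_u}$. The expected time to reach $Y=n$ is therefore at most $2^n$. Markov's inequality gives $\mathbb EY_t\ge\frac12\lfloor\log_2(t/2)\rfloor$ for $t\ge2$.

Let $\pi$ serve a good B if there is one, and otherwise an A. Let $Z_u$ count the unfinished arms of type B. Now $Y$ increases only when no A is present, so $Y_t\le1+\max_{u\le t}Z_u$.

For even $u$, we have $Z_{u+1}\le Z_u$ and $Z_{u+2}\le Z_u+1$. Moreover, $Z_{u+2}=Z_u-1$ except with probability at most $2^{2-Z_u}$. For any $b>1$,
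$$\mathbb E[b^{Z_{u+2}}\mid Z_u]\le b^{Z_u}\big(b^{-1}+b\,2^{2-Z_u}\big),$$
so $\sup_u\mathbb Eb^{Z_u}<\infty$. Hence $\mathbb E\max_{u\le t}Z_u\le\log_b(t+1)+O_b(1)$. Since $b$ is arbitrary, $J_t(\pi)\le2\mathbb EY_t=o(\log t)$. ∎

## VII. Conclusions and Discussion

The conditions introduced in [1] to make the Whittle index well defined also control the performance of the resulting policy. Under them, its loss per robot is bounded independently of congestion. Under a strict version of them, it remains near-optimal when arrivals and staffing vary arbitrarily within fixed bounds.

The results have limitations. The bounds are worst-case, and for small fleets they are much weaker than the gaps measured in [1]. Theorem 2 needs a finite catalog and a discount factor near one, and its constant depends on the catalog. Proposition 3 uses an arm that never comes to rest, so it leaves open whether the logarithm can be improved for robots.

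## Appendix

### A. Preliminary Results

Fix an arm, and let $V_\infty$ be the cost of never activating it. Define
$$G_\lambda=V_\infty-V_\lambda,\qquad g(x,a)=V_\infty(x)-C(x,a)-\gamma P_aV_\infty(x),\qquad D_\lambda(x,a)=Q_\lambda(x,a)-V_\lambda(x)\ge0 .$$

For $\lambda\ge0$ we have $0\le V_\lambda\le V_\infty\le c/\delta$, and so $B_\lambda\ge\lambda-c/\delta$. It follows that $w\le c/\delta$, that $0\le G_\lambda\le c/\delta$, and that $G_\lambda=0$ for $\lambda\ge c/\delta$. Also $g(x,0)=0$ and $|g|\le c/\delta$.

Substitution gives
$$g(x,a)+\gamma P_aG_\lambda(x)=G_\lambda(x)+\lambda a-D_\lambda(x,a),\tag{3}$$
and telescoping gives
$$J(\pi)=\sum_kV^k_\infty(x^k_0)-\mathbb E^\pi\sum_t\gamma^t\sum_kg^k(X^k_t,A^k_t).\tag{4}$$

An arm is *moving* at a step unless it is passive and in a resting state.

**Lemma 4.** Under any fleet policy, each arm satisfies
$$\mathbb E\sum_t\gamma^t\mathbf 1\{\text{moving at }t\}\le\tau_\gamma,\qquad \mathbb E\sum_t\gamma^t\mathbf 1\{\text{moving at }t\}D_0(X_t,A_t)\le c\tau_\gamma-V_0(x_0).$$

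*Proof.* Let $f(x,a)\ge0$ be either summand, without the factor $\gamma^t$. Let $U(x)\ge0$ be the largest expected discounted sum of $f$ over prompt policies.

The inequality $U(x)\ge f(x,a)+\gamma P_aU(x)$ holds for moving pairs by the Bellman equation. For the other pairs it reads $U(x)\ge\gamma U(x)$. So $U(x_0)$ bounds the sum under every policy.

For the first summand, $U(x_0)=\tau_\gamma$. For the second, the sum under a prompt policy is that policy's cost minus $V_0(x_0)$, and the cost is at most $c\tau_\gamma$. ∎

Put $\xi=\gamma^{1/M}$ and $\theta=1-\xi$. Then $\theta\le\delta$ and $\theta\sum_{i=1}^M\xi^{i-1}=\delta$.

**Lemma 5.** Each state $x$ has a random *price* $\Lambda(x)\ge0$ such that
$$\mathbb E\max\{\Lambda(x),y\}=y+\theta G_y(x)\qquad\text{for all }y\ge0.\tag{5}$$
If $x$ is resting, then $\Lambda(x)\le w(x)$ almost surely.

*Proof.* The function $V_\lambda(x)$ is a minimum of finitely many affine functions of $\lambda$ with slopes in $[0,1/\delta]$. Its right derivative $V'_\lambda(x)$ is non-increasing, right-continuous and eventually zero. Define the price by $\mathbb P(\Lambda(x)>\lambda)=\theta V'_\lambda(x)$. Integration over $\lambda\ge y$ gives (5).

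If $x$ is resting, then at $\lambda=w(x)$ it is optimal to stay passive forever. Thus $G_{w(x)}(x)=0$, and the last claim follows from (5). ∎

Take the prices of different arms to be independent, and define
$$\Phi(\boldsymbol x)=\theta^{-1}\mathbb E\max_k\Lambda^k(x^k),\qquad \Delta(\boldsymbol x,\boldsymbol a)=\sum_kg^k(x^k,a^k)+\gamma\,\mathbb E\Phi(\boldsymbol X')-\Phi(\boldsymbol x),$$
where $\boldsymbol X'$ is the next state. Since $\Phi$ is bounded, (4) implies, for an optimal policy $\pi^*$,
$$J(\pi^W)-J^*=\mathbb E^{\pi^*}\sum_t\gamma^t\Delta(\boldsymbol X_t,\boldsymbol A_t)-\mathbb E^{\pi^W}\sum_t\gamma^t\Delta(\boldsymbol X_t,\boldsymbol A_t).\tag{6}$$

**Lemma 6.**

(i) Every feasible action satisfies $\Delta\le\sum_{k\text{ moving}}c^k$.

(ii) Assume monotone benefit. Suppose that $\sigma\ge1$ and functions $\varepsilon^k\ge0$ satisfy, for each arm,
$$b\big(D_\lambda(x,1)-\sigma\lambda\big)-(1-b)\,g(x,1)\le\varepsilon(x)\tag{7}$$
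whenever $w(x)>0$, $\lambda\ge0$ and $b\in[\gamma,1]$. Then the action of $\pi^W$ satisfies
$$-\Delta\le\sigma\sum_{k\text{ moving}}c^k+\sum_{k\text{ active}}\varepsilon^k(x^k)+\sum_{k\text{ passive, moving}}D^k_0(x^k,0).$$

*Proof.* We replace the prices of the moving arms one at a time.

*Step 1: a single replacement.* The new price $\hat\Lambda^k$ is $\Lambda^k(X'^k)$ with probability $\omega_k$, and $0$ otherwise. Here $\omega_k=\gamma$ for a passive arm and $\omega_k=\gamma/\xi\in[\gamma,1]$ for an active arm. All these choices are independent. Use (3), (5) and $\xi/\theta+1=1/\theta$. For a passive arm they give
$$\theta^{-1}\mathbb E\max\{\hat\Lambda,y\}=\theta^{-1}\mathbb E\max\{\Lambda(x),y\}-D_y(x,0).\tag{8}$$
For an active arm they give
$$g(x,1)+\xi\,\theta^{-1}\mathbb E\max\{\hat\Lambda,y\}=\theta^{-1}\mathbb E\max\{\Lambda(x),y\}-D_y(x,1).\tag{9}$$

*Step 2: an identity for $\Delta$.* First replace the prices of the passive moving arms. Then take the operators $i=1,\dots,M$ in turn, replacing the price of the arm served by operator $i$, if any. Let $\Phi_0$ be $\theta^{-1}$ times the expected largest price after the passive arms are treated, and let $\Phi_i$ be the same quantity after operator $i$.

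Let $Y_k$ be the largest of the other prices when passive arm $k$ is treated. An empty maximum is $0$. By (8),
$$\Phi_0=\Phi(\boldsymbol x)-d_0,\qquad d_0=\sum_{k\text{ passive, moving}}\mathbb ED^k_{Y_k}(x^k,0).$$

If operator $i$ serves arm $j$, let $\tilde Y_i$ be the largest of the other prices at that stage, and put $g_i=g^j(x^j,1)$ and $d_i=\mathbb ED^j_{\tilde Y_i}(x^j,1)$. If the operator is idle, let $\tilde Y_i$ be the largest of all prices, and put $g_i=0$ and $d_i=\mathbb E\tilde Y_i=\theta\Phi_{i-1}$.

In both cases, using (9) in the first,
$$g_i+\xi\Phi_i=\Phi_{i-1}-d_i.$$
Multiply by $\xi^{i-1}$ and sum over $i$. Since $\xi^M=\gamma$, we obtain
$$\Delta=\gamma\big(\mathbb E\Phi(\boldsymbol X')-\Phi_M\big)+\sum_{i=1}^M(1-\xi^{i-1})g_i-\sum_{i=1}^M\xi^{i-1}d_i-d_0.\tag{10}$$

The prices defining $\Phi_M$ differ from those defining $\mathbb E\Phi(\boldsymbol X')$ only where a price was set to zero. Since $\mathbb E\Lambda(x)=\theta G_0(x)$,
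$$0\le\mathbb E\Phi(\boldsymbol X')-\Phi_M\le\sum_{k\text{ moving}}(1-\omega_k)P_{a^k}G^k_0(x^k).\tag{11}$$

*Step 3: proof of (i).* Drop the non-negative terms $d_0,\dots,d_M$ from (10) and apply (11). Both $1-\omega_k$ and $1-\xi^{i-1}$ are at most $\delta$. A moving arm therefore contributes at most $\delta(\gamma P_aG_0+g^+)$. This is at most $c$, because $\gamma P_aG_0\le c/\delta$ and, by (3), $g+\gamma P_aG_0\le G_0\le c/\delta$.

*Step 4: proof of (ii).* The function $D_\lambda(x,0)=(-B_\lambda(x))^+$ is non-increasing in $\lambda$ by monotone benefit. Hence $d_0\le\sum_{k\text{ passive, moving}}D^k_0(x^k,0)$.

Let $Z_i$ be the maximum defining $\tilde Y_i$, restricted to moving arms. Every old or new price of arm $k$ has mean at most $\theta c^k/\delta$, so
$$\mathbb EZ_i\le\frac\theta\delta\sum_{k\text{ moving}}c^k.\tag{12}$$

Suppose that operator $i$ serves arm $j$. Every non-moving arm has index at most $w(x^j)$, and so its price is at most $w(x^j)$ by Lemma 5. Also $D_y(x^j,1)=0$ for $y\le w(x^j)$, since $w(x^j)>0$. Therefore $d_i=\mathbb ED_{Z_i}(x^j,1)$. Applying (7) with $b=\xi^{i-1}$ gives
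$$\xi^{i-1}d_i-(1-\xi^{i-1})g_i\le\sigma\xi^{i-1}\mathbb EZ_i+\varepsilon^j(x^j).$$

If operator $i$ is idle, every non-moving arm has index zero and price zero. Then $d_i=\mathbb EZ_i\le\sigma\mathbb EZ_i$.

Insert these bounds in (10). Then use the lower bound in (11), the bound (12), and $\theta\sum_i\xi^{i-1}=\delta$. ∎

### B. Proof of Theorem 1

Equation (6) and Lemmas 4 and 6 give
$$J(\pi^W)-J^*\le\sum_k\Big[(2+\sigma)c^k\tau^k_\gamma-V^k_0(x^k_0)+\mathbb E^{\pi^W}\sum_t\gamma^tA^k_t\,\varepsilon^k(X^k_t)\Big].\tag{13}$$
It remains to verify (7) in each case.

*Part (a).* If $w(x)>0$, then $D_0(x,1)=0$. The slope of $V_\lambda$ is a discounted number of activations, so it lies in $[0,\bar\tau_\gamma]$ by Lemma 4. Hence $D_\lambda(x,1)\le(1+\bar\tau_\gamma)\lambda$. Also $(1-b)|g|\le c$.

Thus (7) holds with $\sigma=1+\bar\tau_\gamma$ and $\varepsilon=c$. The last term in (13) is at most $c^k\tau^k_\gamma$, which proves (a).

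For the remaining parts, note from (3) that $-g(x,1)=D_\lambda(x,1)-\lambda$ for large $\lambda$. So (7) holds with $\sigma=1$ as soon as
$$D_\lambda(x,1)\le\lambda+\varepsilon(x)\quad\text{for all }\lambda\ge0\text{ and all }x\text{ with }w(x)>0.\tag{14}$$

*Part (b).* Put $U_\lambda=\phi/\delta-V_\lambda\ge0$. This is the optimal value for the per-step reward $\phi-C(x,a)-\lambda a$.

At a fault $e$, either $D_\lambda(e,1)=0$ or $V_\lambda(e)=\phi/\delta$. In both cases $D_\lambda(e,1)\le\lambda+\rho_T$, so we take $\varepsilon(e)=\rho_T$.

A normal state in which assistance has no effect has index zero, and we take $\varepsilon=0$ there. Consider then $z=(n,0)$ with $q^1_{n0}=0$, and write $y=(n+1,0)$ and $p=p^1_{n0}$.

Before $y$ is reached, the reward is at most $\phi-\rho$ at $z$ and at most $0$ at the fault. The expected number of steps at $z$ is at most $t_n$. Hence $U_\lambda(z)\le(\phi-\rho)t_n+U_\lambda(y)$, and
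$$D_\lambda(z,1)=\lambda+\rho+\rho_T+\gamma p\big(V_\lambda(y)-V_\lambda(z)\big)-\delta V_\lambda(z)\le\lambda+\rho+\rho_T+p(\phi-\rho)t_n.$$
We take $\varepsilon(z)=\rho+\rho_T+p(\phi-\rho)t_n$.

A task is completed at most once, so $p$ times the expected number of assisted steps at $z$ is at most $1$. The last term in (13) is therefore at most
$$(\rho+\rho_T)\tau_1+(\phi-\rho)\sum_nt_n=c\tau_1.$$
This proves (b).

*Part (c).* We show that (14) holds with $\varepsilon=0$. At faults this follows from $\rho_T=0$.

Let $z,y,p$ be as above, with $w(z)>0$, and let $T$ be the time taken to reach $y$ from $z$. Rewards before the goal now equal $-\lambda a$, so $U_0(z)=\max_\pi\mathbb E^\pi[\gamma^T]\,U_0(y)$. Activation at $z$ is strictly optimal at $\lambda=0$. Hence $U_0(y)>0$ and
$$\max_\pi\mathbb E^\pi\gamma^T=\frac{\gamma p}{1-\gamma(1-p)}.$$

For every $\lambda\ge0$, the value $U_\lambda(z)$ is at most this factor times $U_\lambda(y)$. Equivalently, $U_\lambda(z)\le\gamma P_1U_\lambda(z)$. Therefore
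$$D_\lambda(z,1)=\lambda+U_\lambda(z)-\gamma P_1U_\lambda(z)\le\lambda.$$

Now (13) bounds the gap by $(3\kappa-1)\sum_kV^k_0(x^k_0)$. Since $J^*\ge\sum_kV^k_0(x^k_0)$, part (c) follows. ∎

### C. Proof of Theorem 2

All constants in this section depend only on the catalog, and $L$ may change from line to line. Sums and products at step $u$ range over the arms that have arrived by then.

Let $\tau_{\mathcal F}$ be the largest expected time to the goal under the policy active on $\mathcal F$. The policy active on $\mathcal S\subseteq\mathcal F$ agrees with it until the first visit to $\mathcal F\setminus\mathcal S$, and makes no activation after that. So $n_{\mathcal S}\le\tau_{\mathcal F}$, and each $W_{\mathcal S}(x)$ has an exponential tail.

Let $\eta_0\in(0,1]$ be a lower bound on all the margins in (H2). Let $\bar C=\lim_jP_0^jC(\cdot,0)$ be the long-run cost rate of an arm that is never activated.

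**Lemma 7.** There is $\gamma_0<1$ such that, for each $\gamma\in(\gamma_0,1)$, there are sets $\mathcal S(\ell)\subseteq\mathcal F$, $0<\ell\le c$, with two properties:

- The states of $\mathcal S(\ell)$ have positive indices, strictly larger than those of all other states.
- $\bar C=\int_0^cn_{\mathcal S(\ell)}\,d\ell$.

*Proof.* Let $\tilde V_\lambda$ be the optimal value when activation is allowed only on $\mathcal F$. For $x\notin\mathcal F$, consider
$$\lambda+C(x,1)-C(x,0)+\gamma(P_1-P_0)\tilde V_\lambda(x).$$
At $\lambda=0$ this is at least $-c(1+\tau_{\mathcal F})$. Its slopes have the form $1+\gamma(P_1-P_0)n^\gamma_{\mathcal S}(x)$, where $n^\gamma_{\mathcal S}$ is the discounted version of $n_{\mathcal S}$. By (H2) and $P_0n_{\mathcal S}(x)=n_{\mathcal S}(x)$, these slopes exceed $\eta_0/2$ for $\gamma$ near $1$.

So the expression is positive for $\lambda\ge\lambda_0$, where $\lambda_0$ does not depend on $\gamma$. For such $\lambda$, the function $\tilde V_\lambda$ solves the unrestricted Bellman equation. Hence $w\le\lambda_0$ outside $\mathcal F$, and $V'_\lambda\le\tau_{\mathcal F}$ for $\lambda\ge\lambda_0$.

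The indices induce one of finitely many weak orders on the states, and the goal always has index $0$. Choose $\gamma_0$ so that every order occurring in $(\gamma_0,1)$ also occurs along a sequence of discount factors tending to $1$.

Fix such an order and such a sequence. Pass to a subsequence on which $\delta w(x)\to v(x)\in[0,c]$ for every $x$. Then $v=0$ outside $\mathcal F$, and $\mathcal S(\ell)=\{x:v(x)>\ell\}$ has the first property.

If $\ell$ is not a value of $v$, then (H3) shows that the optimal active set at charge $\ell/\delta$ is eventually $\mathcal S(\ell)$. So $V'_{\ell/\delta}\to n_{\mathcal S(\ell)}$. By bounded convergence,
$$\delta(V_\infty-V_{\lambda_0})=\int_{\delta\lambda_0}^cV'_{\ell/\delta}\,d\ell\ \longrightarrow\ \int_0^cn_{\mathcal S(\ell)}\,d\ell .$$
The left side tends to $\bar C$, because $V_{\lambda_0}\le(c+\lambda_0)\tau_{\mathcal F}$. ∎

**Lemma 8.** Let $f$ satisfy $\|f\|_\infty\le\frac12$ and $P_0^jf\to0$. There is a constant $L_f$ such that, under every policy and for every $t$,
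$$\Big|\mathbb E\sum_kf(X^k_t)\Big|\le L_fm,\qquad \mathbb E\prod_k\big(1+f(X^k_t)\big)\le e^{L_fm}.$$

*Proof.* Put $f_j=P_0^jf$. The norms $\|f_j\|_\infty$ are non-increasing and, as the chain is finite, summable.

Follow $\sum_kf_{t-u}(X^k_u)$ and $\prod_k(1+f_{t-u}(X^k_u))$ from the empty system at $u=-1$ to $u=t$. From $u$ to $u+1$, the term of each passive arm is preserved in conditional expectation. Let $j=t-u-1$. At most $m$ arms are active and at most $m$ arrive.

The expected sum therefore changes by at most $3m\|f_j\|_\infty$. By independence of the transitions, the expected product is multiplied by at most
$$(1+\|f_j\|_\infty)^{2m}(1-\|f_j\|_\infty)^{-m}\le e^{4m\|f_j\|_\infty}.$$
Take $L_f=4\sum_j\|f_j\|_\infty$. ∎

Apply Lemma 8 to a multiple of $C(\cdot,0)-\bar C$, and note that the active arms change the cost by at most $cm$. With Lemma 7, this gives, for every policy,
$$\Big|J_t(\pi)-\int_0^c\mathbb E^\pi\sum_kn_{\mathcal S(\ell)}(X^k_t)\,d\ell\Big|\le Lm.\tag{15}$$

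Fix $t$ and $\mathcal S=\mathcal S(\ell)$, and drop the subscript $\mathcal S$ from $W$ and $n$. For a vector $\boldsymbol z$ indexed by the arms that arrive by step $t$, and for $0\le s\le t$, put
$$H_s(\boldsymbol z)=\sum_{k:\ s\le u_k\le t}z_k-\sum_{u=s}^{t-1}M_u.$$
Let $H^*=\mathbb E\max_sH_s(\boldsymbol W)$, where $\boldsymbol W$ has independent coordinates, distributed as $W$ at the arms' initial states. By Lindley's formula, $H^*$ is the expected workload of an ideal queue in which all work is available on arrival. We compare both policies with it.

Call an activation outside $\mathcal S$ *irregular*, and call all other actions *regular*. For a regular action $a$ at $x$, with next state $X'$,
$$a+W(X')\ \text{ has the same law as }\ W(x).\tag{16}$$
This is the Markov property, except when $a=0$ and $x\in\mathcal S$. In that case $x$ is the only state of $\mathcal S$ in its closed class, so the policy active on $\mathcal S$ returns from $X'$ to $x$ almost surely without an activation.

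For an irregular action,
$$1+P_1n(x)\ge n(x)+\eta_0.\tag{17}$$
This is (H2) if $x\notin\mathcal F$. If $x\in\mathcal F\setminus\mathcal S$, it holds because $n(x)=0$.

For $x\in\mathcal F$, let $\varpi(x)$ be the stationary probability of $x$ within its passive class. Choose $\zeta\in(0,\frac12]$ with $\zeta\le\varpi(x)/2$ for all $x\in\mathcal F$. By the exponential tails, we can then choose $\eta>0$ such that, for all $x$ and $\mathcal S$,
$$\mathbb Ee^{\eta W(x)}\le1+\zeta,\qquad \eta^{-1}\big(\mathbb Ee^{\eta W(x)}-1\big)\le n(x)+\eta_0.\tag{18}$$

**Lemma 9.** Every policy satisfies $\mathbb E\sum_kn(X^k_t)\ge H^*-\eta^{-1}\log(t+1)$.

*Proof.* Let $\Psi(\boldsymbol z)=\eta^{-1}\log\sum_{s=0}^te^{\eta H_s(\boldsymbol z)}$. Then
$$\max_sH_s\le\Psi\le\max_sH_s+\eta^{-1}\log(t+1).$$

Let $Z^k_u$ be the number of activations of arm $k$ before step $u$, plus an independent copy of $W(X^k_u)$. For an arm that has not yet arrived, use its initial state. Thus $\boldsymbol Z_0$ has the law of $\boldsymbol W$. We claim that $\mathbb E\Psi(\boldsymbol Z_u)$ is non-decreasing in $u$.

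Condition on the history and on the actions at step $u$. The coordinates of $\boldsymbol Z_u$ are then independent, as are those of $\boldsymbol Z_{u+1}$, so we may replace them one at a time. By (16), a regular action changes nothing.

For an irregular action, fix the other coordinates and the number of past activations. As a function of the remaining summand $z\ge0$, the quantity $\Psi$ has the form $\psi(z)=\eta^{-1}\log(b_0+b_1e^{\eta z})$, with $b_0\ge0$ and $b_1>0$. Hence $\psi'(0)\le\psi'(z)\le e^{\eta z}\psi'(0)$. By (17) and (18),
$$\mathbb E\psi(W(x))\le\psi(0)+\psi'(0)\big(n(x)+\eta_0\big)\le\mathbb E\psi\big(1+W(X')\big).$$
This proves the claim.

The arms with $u_k\ge s$ receive at most $\sum_{u=s}^{t-1}M_u$ activations before step $t$. So $\max_sH_s(\boldsymbol Z_t)$ is at most the sum of the copies of $W(X^k_t)$. Therefore
$$H^*\le\mathbb E\Psi(\boldsymbol Z_0)\le\mathbb E\Psi(\boldsymbol Z_t)\le\mathbb E\sum_kn(X^k_t)+\eta^{-1}\log(t+1).\qquad∎$$

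**Lemma 10.** The index policy satisfies $\mathbb E\sum_kn(X^k_t)\le H^*+L(m+\log(t+1))$.

*Proof.* Give each arm a hidden counter $\hat W^k$, equal on arrival to its coordinate of $\boldsymbol W$. Generate the process as follows.

- Under a regular action $a$, draw $X'$ from its conditional law given $a+W(X')=\hat W^k$, and decrease the counter by $a$.
- Under an irregular action, draw $X'$ from $P_1$ and draw a fresh counter with the law of $W(X')$.

By (16) and induction, the states have the correct dynamics. Moreover, given the observed history, the counters are independent with the laws of $W(X^k_u)$. In particular, $\mathbb E\sum_k\hat W^k_t=\mathbb E\sum_kn(X^k_t)$.

Call step $u$ *saturated* if all $M_u$ operators serve arms in $\mathcal S$. Put $O_0=0$, and for $s\ge1$ put
$$O_s=\mathbf 1\{\text{step }s-1\text{ is not saturated}\}\sum_{k:\ u_k<s}\hat W^k_s.$$

Let $s\in\{0,\dots,t\}$ be smallest such that steps $s,\dots,t-1$ are all saturated. In each such step $u$, all actions are regular and the counters decrease by $M_u$ in total. So $\sum_k\hat W^k_t=O_s+H_s(\boldsymbol W)$, and
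$$\mathbb E\sum_kn(X^k_t)\le H^*+\mathbb E\max_{s\le t}O_s.\tag{19}$$

To bound the last term, define
$$f(x)=\begin{cases}\zeta-\zeta/\varpi(x),&x\in\mathcal S,\\ \zeta\,\mathbf 1\{n(x)>0\},&x\notin\mathcal S.\end{cases}$$
Then $\|f\|_\infty\le\frac12$. The function $n$ is positive on each closed passive class that meets $\mathcal S$, and zero on the other closed classes. So $f$ has stationary mean zero on every closed class, and Lemma 8 applies.

Now fix $s\ge1$, and let $I$ count the arms that at step $s-1$ are outside $\mathcal S$ and have $n>0$. Suppose that step $s-1$ is not saturated. By Lemma 7, the policy then serves every arm in $\mathcal S$, so there are at most $m$ such arms. Hence
$$\prod_k\big(1+f(X^k_{s-1})\big)\ge2^{-m}(1+\zeta)^I.$$

A passive arm with $n=0$ keeps $n=0$. So at most $m+I$ of the arms counted in $O_s$ have $n(X^k_s)>0$, and the others have counter zero. By (18) and Lemma 8,
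$$\mathbb Ee^{\eta O_s}\le1+\mathbb E\big[\mathbf 1\{\text{step }s-1\text{ is not saturated}\}(1+\zeta)^{m+I}\big]\le1+3^me^{L_fm}.$$

Jensen's inequality now gives
$$\mathbb E\max_{s\le t}O_s\le\eta^{-1}\log\sum_{s=0}^t\mathbb Ee^{\eta O_s}\le L\big(m+\log(t+1)\big).$$
Together with (19), this proves the lemma. ∎

By Lemmas 9 and 10, for every $\ell$ the integrand in (15) under $\pi^W$ exceeds the integrand under $\pi$ by at most $L(m+\log(t+1))$. The constant is uniform in $\ell$ and $\gamma$, because $\mathcal F$ has finitely many subsets. Integrating over $\ell$ and applying (15) to both policies proves Theorem 2. ∎
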